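\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\hG}{\widehat G}
\newcommand{\tG}{\widetilde G}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hP}{\widehat\Pi}
\newcommand{\Tr}{\mathbf{Tr}}

\title{A short proof of the smooth cut-off bounds\\
for robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giulini showed that Principal Component Analysis can be made stable, with no
assumption on spectral gaps, by applying a Lipschitz cut-off to a robust
estimator of the Gram matrix. She bounded the error independently of the
dimension, in operator norm and in Frobenius norm. We prove each of the two
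bounds in a few lines, from the same guarantee on the estimator and with smaller
constants. The first follows from a triangle inequality applied to one vector at
a time. The second follows from the monotonicity of eigenvalues, applied to the
error matrix itself.
\end{abstract}

\tableofcontents

\section{Introduction}

Principal Component Analysis (PCA) summarizes a random vector $X\in\mathbb R^d$
by its projection on the leading eigenvectors of the Gram matrix
\[
G=\mathbb E\bigl(XX^\top\bigr).
\]
When $G$ is estimated from a sample, this projection is unstable unless the
retained eigenvalues are well separated from the others. A remedy is to use
$f(G)$ instead of the projector, where $f$ is a Lipschitz function that passes
gradually from $0$ to $1$.

The main result of Giulini \cite{G15} quantifies the accuracy of this method.
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G$. Let $\hG$ be the
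robust estimator of \cite{G18} and $B$ its dimension-free error function, both
recalled in section~\ref{prelim}. Let $\tG$ be obtained from $\hG$ by shrinking
each eigenvalue $t$ to $[t-B(t)]_+$. Then, with probability at least
$1-2\epsilon$, for every $1/L$-Lipschitz function $f$ and every
$r\in\{1,\dots,d\}$,
\begin{align}
L\,\|f(G)-f(\hG)\|_\infty
&\le B(\lambda_1)+\Bigl(4rB(\lambda_1)^2+2\sum_{i>r}\lambda_i^2\Bigr)^{1/2},
\label{old1}\\
L\,\|f(G)-f(\tG)\|_F\le\|G-\tG\|_F
&\le\Bigl(13rB(\lambda_1)^2+2\sum_{i>r}\lambda_i^2\Bigr)^{1/2}.
\label{old2}
\end{align}
These are Propositions 5.2 and 5.3 and Corollary 5.1 of \cite{G15}. The proof
given there, and repeated for Hilbert spaces in \cite{G16}, compares the
eigenbases of $G$ and $\hG$. It goes through two-sided estimates of the
eigenvalues, a lemma on the scalar products between the two bases, a hybrid
matrix with the eigenvalues of $G$ and the eigenvectors of $\hG$, and, for each
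norm, a double sum cut into three blocks. The study is continued in \cite{G17};
we have seen only the abstract of that article, and our comparisons refer to
\cite{G15,G16}.

Related bounds are known in two areas. In operator theory, Kittaneh \cite{Kit}
proved the first inequality in \eqref{old2} for all normal operators. Its
analogue in operator norm holds only up to logarithmic factors, see Farforovskaya
\cite{Far} and Aleksandrov and Peller \cite{AP10,AP11}. The estimates of
\cite{AP10,AP11} give a better worst case rate than \eqref{old1}, or than our
bound, but they rest on harmonic analysis and their constants are not explicit.
In statistics, bounds like \eqref{old2} are known when all eigenvalues are
thresholded at the same level. Lounici \cite{Lou} treats soft thresholding through
the subdifferential of the trace norm, Minsker \cite{Min} applies that argument to
a robust estimator, and Rigollet and H\"utter \cite{RH} treat hard thresholding
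through a low rank comparison matrix. These statements do not cover $\tG$, whose
threshold varies with the eigenvalue.

We prove \eqref{old1} and \eqref{old2} without comparing eigenbases. For
\eqref{old1} we note that $f(G)-f(\hG)$ is small on any approximate eigenvector
of $G$, and that every vector is a sum of $r$ eigenvectors and one approximate
eigenvector. No estimate of the eigenvalues of $\hG$ is needed. For \eqref{old2}
we note that the error lies between $-\tG$ and $G$, so that its eigenvalues can be
bounded one by one.

The tools are classical, and our contribution is the way they are applied. The
coordinatewise use of the Lipschitz condition also underlies Kittaneh's inequality
and \cite[Proposition~5.1]{G15}. Treating a cluster of eigenvalues as one point is
in the spirit of \cite[section~11]{AP11}. The comparison of eigenvalues is Weyl's
monotonicity principle \cite[Chapter~III]{Bha}, and its consequence for a
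difference of non-negative matrices is essentially an inequality of Zhan
\cite{Zha}. We prove what we use. The one imported result is the guarantee on
$\hG$ from \cite{G18}, which \cite{G15} also takes as its starting point without
proof.

Section~\ref{prelim} recalls that guarantee and section~\ref{eig} gives the
comparison of eigenvalues. Section~\ref{gap} is a complement on spectral
projectors and is not used afterwards. Section~\ref{smooth} states sharper forms
of \eqref{old1} and \eqref{old2} (Propositions~\ref{op} and~\ref{frob}), and
section~\ref{proofs} contains their proofs.

\section{Preliminaries}\label{prelim}

We write $\mathbb S_d$ for the unit sphere of $\mathbb R^d$, $\|\cdot\|_\infty$
for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For symmetric
matrices, $M\le N$ means that $N-M$ is non-negative (positive semi-definite). The
eigenvalues of $M$ are $\mu_1(M)\ge\dots\ge\mu_d(M)$, and $f(M)$ is the matrix
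with the same eigenvectors and with eigenvalues $f(\mu_i(M))$.

Consider $n$ independent copies of $X$, and suppose that
\[
s_4^2=\mathbb E\bigl(\|X\|^4\bigr)^{1/2}
\qquad\text{and}\qquad
\kappa=\sup_{\theta:\ \theta^\top G\theta>0}
\frac{\mathbb E\bigl(\langle\theta,X\rangle^4\bigr)}{(\theta^\top G\theta)^2}
\]
are finite. Fix $a>0$, $0<\epsilon<1/2$, and the mesh $\delta>0$ of the net of
$\mathbb S_d$ on which the estimator is fitted. Set
\[
c=\frac{15\,e^{(1+2\sqrt2)/2}}{8\log(2)(\sqrt2-1)},\qquad
K=1+\Bigl\lceil a^{-1}\log\frac{n}{72(2+c)\kappa^{1/2}}\Bigr\rceil,
\]
\[
\zeta(t)=\sqrt{2(\kappa-1)\Bigl(\frac{(2+3c)s_4^2}{4(2+c)\kappa^{1/2}t}
+\log\frac K\epsilon\Bigr)}\,\cosh\frac a4
+\sqrt{\frac{2(2+c)\kappa^{1/2}s_4^2}{t}}\,\cosh\frac a2 .
\]
As in \cite{G15}, we assume throughout that $\kappa\ge3/2$ and that the threshold
$\sigma\in\,]0,s_4^2]$ satisfies $8\zeta(\sigma)\le\sqrt n$. For $t\ge0$ define
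\[
B_*(t)=\frac{\zeta(\max\{t,\sigma\})}{\sqrt n-4\zeta(\max\{t,\sigma\})},\qquad
B(t)=2\max\{t,\sigma\}\,B_*\bigl(\min\{t,s_4^2\}\bigr)+7\delta\|G\|_F+\sigma .
\]
All we need from these formulas is that $B$ is positive and that
\begin{equation}\label{slope}
0\le B(t)-B(s)\le (t-s)/2,\qquad 0\le s\le t,
\end{equation}
as checked in appendix~\ref{app}.

\begin{prop}\label{input}{\bf(\cite{G18})}
The estimator $\hG$ constructed in \cite{G18} is symmetric and non-negative, and
with probability at least $1-2\epsilon$ it satisfies
\begin{equation}\label{event}
\bigl|\theta^\top(G-\hG)\theta\bigr|
\le\min\bigl\{B(\theta^\top G\theta),\,B(\theta^\top\hG\theta)\bigr\}
\qquad\text{for all }\theta\in\mathbb S_d .
\end{equation}
\end{prop}

This is Corollary 2.1 in the arXiv version of \cite{G18}, where $\zeta$ is
displayed for $a=1/2$ with numerical constants. We have kept the constants with
which the result is quoted in \cite[section~2]{G15}. Our proofs apply to both
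forms.

From here on we work on the event \eqref{event}, so that all the statements below
hold together with probability at least $1-2\epsilon$. The arguments are
deterministic. They apply to any non-negative matrices $G,\hG$ and any positive
function $B$ satisfying \eqref{slope} and \eqref{event}. Put
\[
\lambda_i=\mu_i(G),\qquad \lambda_{d+1}=0,\qquad \hl_i=\mu_i(\hG),\qquad
b=B(\lambda_1).
\]
Since $B$ is non-decreasing, the supremum over $\theta$ in \eqref{event} gives
\begin{equation}\label{opb}
\|G-\hG\|_\infty\le b .
\end{equation}

\section{Comparison of eigenvalues}\label{eig}

We use Weyl's monotonicity principle in the following form. The proof is the usual
dimension count, which also appears in \cite[section~3]{G15}.

\begin{lem}\label{weyl}
Let $M,N$ be symmetric matrices and let $g$ be non-decreasing on an interval
containing the spectrum of $M$. If
$g(\theta^\top M\theta)\le\theta^\top N\theta$ for all $\theta\in\mathbb S_d$,
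then $g(\mu_i(M))\le\mu_i(N)$ for all $i$. In particular, $M\le N$ implies
$\mu_i(M)\le\mu_i(N)$.
\end{lem}

\begin{proof}
The span of the first $i$ eigenvectors of $M$ contains a unit vector $\theta$
orthogonal to the first $i-1$ eigenvectors of $N$. For this vector,
$g(\mu_i(M))\le g(\theta^\top M\theta)\le\theta^\top N\theta\le\mu_i(N)$.
\end{proof}

\section{PCA with a spectral gap}\label{gap}

Let $\Pi_r$ and $\hP_r$ be the orthogonal projectors on the first $r$ eigenvectors
of $G$ and $\hG$. The smooth cut-off is motivated in \cite{G15} by a bound on
$\Pi_r-\hP_r$ that deteriorates as the gap closes. The classical argument of Davis
and Kahan \cite{DK}, recalled in section~\ref{pfgap}, gives it in the following
form.

\begin{prop}\label{proj}
If $1\le r<d$ and $\lambda_r>\lambda_{r+1}$, then
\[
\|\Pi_r-\hP_r\|_\infty\le\frac{2b}{\lambda_r-\lambda_{r+1}} .
\]
\end{prop}

Proposition 4.1 of \cite{G15} has $\sqrt{2r}$ in place of $2$, and thus follows
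for $r\ge2$. For $r=1$ we do not claim the constant $\sqrt2$, which is not a
consequence of \eqref{slope} and \eqref{event}. Indeed, both conditions hold for
\[
B\equiv b,\qquad G=\mathrm{diag}(3b/2,\,0),\qquad \hG=\mathrm{diag}(b/2,\,b),
\]
and yet $\|\Pi_1-\hP_1\|_\infty=1>2\sqrt2/3$. The discrepancy comes from
inequality (6.1) of \cite{G15}, which is stated with $2b^2$ while its proof yields
$4b^2$. That inequality also enters the original proof of \eqref{old1}. The next
section shows that \eqref{old1} nevertheless holds as stated.

\section{PCA with a smooth cut-off}\label{smooth}

Let $f:\mathbb R\to\mathbb R$ be any $1/L$-Lipschitz function. Everything we need
about $f$ is contained in one inequality for vectors.

\begin{prop}\label{lip}
For symmetric matrices $M,N$, any $v\in\mathbb R^d$ and any $t\in\mathbb R$,
\begin{equation}\label{vec}
L\,\bigl\|\bigl(f(M)-f(N)\bigr)v\bigr\|\le\|(M-N)v\|+2\,\|Mv-tv\| .
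\end{equation}
In particular,
\begin{equation}\label{hs}
L\,\|f(M)-f(N)\|_F\le\|M-N\|_F .
\end{equation}
\end{prop}

The proof is in section~\ref{pflip}. In section~\ref{pfop} we deduce the first
main bound from \eqref{vec} and \eqref{opb}.

\begin{prop}\label{op}{\bf(Operator norm)}
For every $r\in\{0,\dots,d\}$,
\[
L\,\|f(G)-f(\hG)\|_\infty\le\sqrt{rb^2+(b+\lambda_{r+1})^2}
\le b+\sqrt{rb^2+\lambda_{r+1}^2}.
\]
\end{prop}

This implies \eqref{old1}, with $r$ in place of $4r$ and with the single term
$\lambda_{r+1}^2$ in place of $2\sum_{i>r}\lambda_i^2$.

The second main bound, proved in section~\ref{pffrob}, concerns the shrunken
estimator of \cite{G15},
\[
\tG=g(\hG),\qquad g(t)=[t-B(t)]_+ .
\]

\begin{prop}\label{frob}{\bf(Frobenius norm)}
We have
\[
L^2\|f(G)-f(\tG)\|_F^2\le\|G-\tG\|_F^2
\le\sum_{i=1}^d\Bigl(\min\{\lambda_i,\,5b/2\}^2+\min\{\lambda_i,\,b\}^2\Bigr).
\]
\end{prop}

The $i$th term of the sum is at most $29b^2/4$, and also at most $2\lambda_i^2$.
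Using the first estimate for $i\le r$ and the second for $i>r$ gives \eqref{old2},
with $29/4$ in place of $13$.

The two propositions also yield worst case bounds, which do not depend on the
decay of the eigenvalues. In Proposition~\ref{op}, take
$r=\min\{d,\lfloor(\Tr(G)/b)^{2/3}\rfloor\}$ and use
$(r+1)\lambda_{r+1}\le\Tr(G)$. In Proposition~\ref{frob}, use
$\min\{x,y\}^2\le xy$ for $x,y\ge0$.

\begin{cor}
We have
\[
L\,\|f(G)-f(\hG)\|_\infty\le b+\sqrt2\;\Tr(G)^{1/3}\,b^{2/3},
\qquad
L\,\|f(G)-f(\tG)\|_F\le\sqrt{\tfrac72\,\Tr(G)\,b}.
\]
\end{cor}

The second inequality improves on the bound $\sqrt{11\,\Tr(G)\,b+13b^2}$ of
\cite[Corollary~5.2]{G15}. When $b$ is of order $n^{-1/2}$, the first is of order
$n^{-1/3}$, against $n^{-1/4}$ in \cite[Corollary~3.1]{G16}.

The same proofs work for non-negative compact operators on a separable Hilbert
space. One reads $\mu_i(M)$ as the $i$th largest positive eigenvalue, or $0$ if
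there are fewer than $i$, and adds to Lemma~\ref{weyl} the condition $g(0)\le0$,
which holds each time we use it.

\section{Proofs}\label{proofs}

Sections~\ref{pflip} to~\ref{pffrob} prove the main result. Section~\ref{pfgap}
proves the complement on projectors.

\subsection{Proof of Proposition~\ref{lip}}\label{pflip}

In an orthonormal eigenbasis of $M$, the Lipschitz condition gives, coordinate by
coordinate, $L\|f(M)v-f(t)v\|\le\|Mv-tv\|$. The same holds for $N$. By the
triangle inequality,
\[
L\,\|f(M)v-f(N)v\|\le\|Mv-tv\|+\|Nv-tv\|\le2\,\|Mv-tv\|+\|(M-N)v\| ,
\]
which is \eqref{vec}. The term $\|Mv-tv\|$ vanishes when $v$ is an eigenvector of
$M$ with eigenvalue $t$. Squaring and summing over an orthonormal eigenbasis of
$M$ gives \eqref{hs}.\qed

\subsection{Proof of Proposition~\ref{op}}\label{pfop}

Let $D=L\bigl(f(G)-f(\hG)\bigr)$ and let $p_1,\dots,p_d$ be an orthonormal basis
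with $Gp_i=\lambda_ip_i$. Write $\theta\in\mathbb S_d$ as
$\theta=\sum_{i\le r}\theta_ip_i+w$, with $w$ orthogonal to $p_1,\dots,p_r$. The
eigenvalues of $G$ with index $i>r$ lie in $[0,\lambda_{r+1}]$, so that
$\|Gw-\frac12\lambda_{r+1}w\|\le\frac12\lambda_{r+1}\|w\|$. Apply \eqref{vec} to
$(v,t)=(p_i,\lambda_i)$ and to $(v,t)=(w,\lambda_{r+1}/2)$. In view of
\eqref{opb},
\[
\|Dp_i\|\le b,\qquad \|Dw\|\le(b+\lambda_{r+1})\|w\| .
\]
Since $\sum_{i\le r}\theta_i^2+\|w\|^2=1$, the Cauchy--Schwarz inequality gives
\[
\|D\theta\|\le b\sum_{i\le r}|\theta_i|+(b+\lambda_{r+1})\|w\|
\le\sqrt{rb^2+(b+\lambda_{r+1})^2}.
\]
The second inequality of the proposition is the triangle inequality in
$\mathbb R^2$.\qed

\subsection{Proof of Proposition~\ref{frob}}\label{pffrob}

The first inequality is \eqref{hs}. For the second, we bound the eigenvalues of
$E=G-\tG$ in two ways.

The function $g$ is non-decreasing by \eqref{slope}, and
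$g(\theta^\top\hG\theta)\le\theta^\top G\theta$ on $\mathbb S_d$ by \eqref{event}.
Hence $\mu_i(\tG)=g(\hl_i)\le\lambda_i$ by Lemma~\ref{weyl}. Since $E\le G$ and
$-E\le\tG$, the same lemma gives
\[
\mu_i(E)\le\lambda_i,\qquad\mu_i(-E)\le\lambda_i .
\]

Next, $0\le t-g(t)\le B(t)$ for $t\ge0$, and
$B(\hl_i)\le B(\lambda_1+b)\le3b/2$ by \eqref{opb} and \eqref{slope}. Thus
$0\le\hG-\tG\le\frac32bI$. Adding $-bI\le G-\hG\le bI$ gives
\[
\mu_i(E)\le5b/2,\qquad\mu_i(-E)\le b .
\]

The result follows by inserting these four bounds in
\[
\|E\|_F^2=\sum_{i=1}^d\Bigl([\mu_i(E)]_+^2+[\mu_i(-E)]_+^2\Bigr),
\]
which sums the squares of the positive and of the negative eigenvalues of
$E$.\qed

\subsection{Proof of Proposition~\ref{proj}}\label{pfgap}

Let $\Delta=\lambda_r-\lambda_{r+1}$, $Y=\Pi_r(I-\hP_r)$ and $Z=\hP_r(I-\Pi_r)$.
By \eqref{opb} and Lemma~\ref{weyl}, applied in both directions with the function
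$t\mapsto t-b$, we have $|\hl_i-\lambda_i|\le b$. Moreover
\[
GY-Y\hG=\Pi_r(G-\hG)(I-\hP_r),\qquad
\|GY\|_\infty\ge\lambda_r\|Y\|_\infty,\qquad
\|Y\hG\|_\infty\le\hl_{r+1}\|Y\|_\infty .
\]
Therefore $(\Delta-b)\|Y\|_\infty\le(\lambda_r-\hl_{r+1})\|Y\|_\infty\le b$. As
$\|Y\|_\infty\le1$, we get $\|Y\|_\infty\le2b/\Delta$. Exchanging $G$ and $\hG$
gives $(\hl_r-\lambda_{r+1})\|Z\|_\infty\le b$, and hence the same bound for $Z$.
Finally $\Pi_r-\hP_r=Y-Z^\top$, where the two terms have orthogonal ranges. For
$\theta\in\mathbb S_d$ this gives
\[
\|(\Pi_r-\hP_r)\theta\|^2=\|Y(I-\hP_r)\theta\|^2+\|Z^\top\hP_r\theta\|^2
\le(2b/\Delta)^2 ,
\]
as required.\qed

\appendix
\section{The slope of the error function}\label{app}

We verify \eqref{slope}, which is remarked in \cite[section~3]{G15}. The
assumptions on $\sigma$ give $n\ge64\zeta(\sigma)^2\ge128(2+c)\kappa^{1/2}$, so
that $K\ge1$. Hence $\zeta(t)=\sqrt{\alpha/t+\beta}+\sqrt{\gamma/t}$ with positive
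constants $\alpha,\beta,\gamma$. On $[\sigma,+\infty[$ the function
$z=\zeta/\sqrt n$ is therefore non-increasing with values in $]0,1/8]$, and
$t\,z(t)^2$ is non-decreasing. Since $x\mapsto x(1-4x)$ increases on $[0,1/8]$,
the function
\[
tB_*(t)=\frac{t\,z(t)^2}{z(t)\bigl(1-4z(t)\bigr)}
\]
is non-decreasing on $[\sigma,+\infty[$. On that interval $B_*=z/(1-4z)$ is also
non-increasing and at most $1/4$. Thus, for $\sigma\le s\le t$,
\[
0\le tB_*(t)-sB_*(s)\le(t-s)B_*(s)\le(t-s)/4 .
\]
This proves \eqref{slope} on $[\sigma,s_4^2]$. On $[0,\sigma]$ the function $B$ is
constant, and on $[s_4^2,+\infty[$ it is affine with slope
$2B_*(s_4^2)\in[0,1/2]$. So \eqref{slope} holds on the whole half-line.

\begin{thebibliography}{99}

\bibitem{AP10} A.~B. Aleksandrov and V.~V. Peller.
Operator H\"older--Zygmund functions.
\emph{Adv. Math.} 224 (2010). arXiv:0907.3049.

\bibitem{AP11} A.~B. Aleksandrov and V.~V. Peller.
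Estimates of operator moduli of continuity.
\emph{J. Funct. Anal.} 261 (2011). arXiv:1104.3553.

\bibitem{Bha} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{DK} C. Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM J. Numer. Anal.} 7 (1970), 1--46.

\bibitem{Far} Yu.~B. Farforovskaya.
Lipschitz functions of self-adjoint operators in perturbation theory.
\emph{Zap. Nauchn. Sem. LOMI} 141 (1985), 176--182.

\bibitem{G15} I. Giulini.
PAC-Bayesian bounds for Principal Component Analysis in Hilbert spaces.
arXiv:1511.06263, 2015.

\bibitem{G16} I. Giulini.
Robust Principal Component Analysis in Hilbert spaces.
arXiv:1606.00187, 2016.

\bibitem{G17} I. Giulini.
Robust PCA and pairs of projections in a Hilbert space.
\emph{Electron. J. Stat.} 11 (2017). doi:10.1214/17-EJS1343.

\bibitem{G18} I. Giulini.
Robust dimension-free Gram operator estimates.
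\emph{Bernoulli} 24 (2018). arXiv:1511.06259.

\bibitem{Kit} F. Kittaneh.
On Lipschitz functions of normal operators.
\emph{Proc. Amer. Math. Soc.} 94 (1985), 416--418.

\bibitem{Lou} K. Lounici.
High-dimensional covariance matrix estimation with missing observations.
\emph{Bernoulli} 20 (2014). arXiv:1201.2577.

\bibitem{Min} S. Minsker.
Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries.
\emph{Ann. Statist.} 46 (2018). arXiv:1605.07129.

\bibitem{RH} P. Rigollet and J.-C. H\"utter.
\emph{High-Dimensional Statistics}. Lecture notes, arXiv:2310.19244.

\bibitem{Zha} X. Zhan.
Singular values of differences of positive semidefinite matrices.
\emph{SIAM J. Matrix Anal. Appl.} 22 (2000), 819--823.

\end{thebibliography}
\end{document}
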